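\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\detF}{\det\nolimits_F}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sym}[1]{\mathfrak{S}_{#1}}

\title[Mallows models with rough costs]{Sharp regularity thresholds for the partition function of a class of Mallows models}
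\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pal conjectured a Fredholm determinant formula for the limit of the normalized partition function of a Mallows model with cost $c$ on $[0,1]^2$. Tripathi proved it for $C^2$ costs, and Duan, Lyu and Powell for $C^1$ costs. We determine what happens for rougher costs, keeping Pal's other assumptions: $c$ is nonnegative, symmetric, centrally symmetric and zero on the diagonal. The formula holds for all such costs with a given concave modulus of continuity $\omega$ if and only if $\omega(t)=O(t)$. It holds for each of them along a set of $n$ of density one if and only if $\omega(t)=o(t^{2/3})$. For $0<\alpha<1$ we describe every possible error: a real sequence $(e_n)$ equals, for all large $n$, the logarithmic error in the formula for some such $\alpha$-H\"older cost if and only if $\sum_{n:\,|e_n|>tn}n^2=O(t^{-2/\alpha})$. In particular, for $2/3$-H\"older costs the limit can exist and be any positive multiple of the conjectured value.
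\end{abstract}

\maketitle

\section{Introduction}

A Mallows model \cite{Mallows} is a probability measure on the symmetric group $\Sym n$ that penalizes distance from the identity. We study the models in which a permutation $\sigma$ has weight $\exp(-\sum_i c(i/n,\sigma(i)/n))$. Spearman's footrule and Spearman's rank correlation correspond to $c(x,y)=|x-y|$ and $c(x,y)=(x-y)^2$. We call a cost \emph{admissible} if it satisfies the following conditions. They are those of \cite{Pal,Tripathi}, with continuity in place of smoothness.

\begin{assumption}\label{ass:cost}
The function $c:[0,1]^2\to[0,\infty)$ is continuous, and for all $x,y$,
\[
c(x,x)=0,\qquad c(x,y)=c(y,x)=c(1-x,1-y).
\]
\end{assumption}

The partition function of the model is
\[
L_n=L_n(c):=\frac1{n!}\sum_{\sigma\in\Sym n}\exp\Bigl(-\sum_{i=1}^n c(i/n,\sigma(i)/n)\Bigr).
\]
Mukherjee \cite{Mukherjee} proved that $n^{-1}\log L_n\to-\Gamma_0$, where $\Gamma_0$ is the minimum of $\int(c\xi+\xi\log\xi)$ over probability densities $\xi$ on $[0,1]^2$ with uniform marginals. Pal \cite{Pal} conjectured that, for $C^2$ costs, $e^{n\Gamma_0}L_n$ converges to the inverse square root of a Fredholm determinant. He described the $C^2$ hypothesis as a technical convenience.

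Tripathi \cite{Tripathi} proved the conjecture. He rescaled the sampled optimal density to a doubly stochastic matrix and applied McCullagh's permanent asymptotic \cite{McCullagh}. Ottolini and Starr \cite{OS} treated costs that are constant on blocks. Duan, Lyu and Powell \cite[Corollary 2.15]{DLP} proved the conjecture for $C^1$ costs. They also showed that continuity is enough if $\Gamma_0$ is replaced by the value of a discrete transport problem depending on $n$ \cite[Theorem 2.5]{DLP}.

In Tripathi's proof, smoothness is used to bound the error of a Riemann sum over the $n\times n$ grid. We show that this error is a real obstruction, and we determine its possible sizes for all $n$ simultaneously. The grids for different $n$ sample the same function, so the answer depends on how rational points are distributed in the square.

\subsection{Setup and the main results}
By the theory of Schr\"odinger potentials \cite{Csiszar,RT}, there is a unique continuous $a:[0,1]\to\R$ such that
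\[
\rho(x,y):=\exp\bigl(-c(x,y)-a(x)-a(y)\bigr)
\]
has uniform marginals. This density is the minimizer above, and $\Gamma_0=-2\int a$. Let $T$ be the integral operator with kernel $\rho$, and let $H\subset L^2[0,1]$ consist of the functions of mean zero. The Schur test applied to $\rho-\min\rho$ gives
\begin{equation}\label{eq:gap}
\norm{T|_H}\le 1-\min\rho<1,
\end{equation}
so a spectral gap need not be assumed. Put
\[
\cD(c):=\detF\bigl(I-(T|_H)^2\bigr)^{-1/2},
\qquad
\Delta_n(c):=\log\frac{e^{n\Gamma_0}L_n}{\cD(c)}.
\]
Pal's formula is the statement that $\Delta_n(c)\to0$.

Distances in the plane are measured in the maximum norm. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. We write $f\in C^\omega$ if $|f(p)-f(p')|\le C\omega(|p-p'|)$ for some $C$. For $\omega(t)=t^\alpha$ with $0<\alpha<1$ this is the H\"older space $C^\alpha$, whose norm is the supremum norm plus the best constant $C$.

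\begin{theorem}[Two thresholds]\label{thm:thresholds}
Let $\omega$ be a modulus.
\begin{enumerate}[(i)]
\item Every admissible $c\in C^\omega$ satisfies $\Delta_n(c)\to0$ if and only if $\omega(t)=O(t)$ as $t\to0$.
\item Every admissible $c\in C^\omega$ satisfies $\Delta_n(c)\to0$ along some set of integers of natural density one if and only if $\omega(t)=o(t^{2/3})$ as $t\to0$.
\end{enumerate}
\end{theorem}

Sufficiency in (i) is only a small step beyond \cite{DLP}. The substance of the theorem is the necessity in (i) and both directions of (ii). In the H\"older classes we can describe every error sequence that occurs.

\begin{theorem}[All possible errors]\label{thm:main}
Let $0<\alpha<1$. For a real sequence $(e_n)$ the following are equivalent.
\begin{enumerate}[(a)]
\item There is an admissible $c\in C^\alpha$ with $\Delta_n(c)=e_n$ for all sufficiently large $n$.
\item There is a constant $C$ such that, for every $t>0$,
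\[
\sum_{n:\ |e_n|>tn}n^2\le C\,t^{-2/\alpha}.
\]
\end{enumerate}
If (b) holds and $c_0\in C^\alpha$ is any nonzero admissible cost, then $c$ can be chosen arbitrarily close to $c_0$ in the supremum norm, with the same potential $a$ and hence the same $\Gamma_0$.
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\alpha<1$.
\begin{enumerate}[(1)]
\item Let $S\subset\N$ be infinite. There is an admissible $c\in C^\alpha$ with $\liminf_{n\in S}|\Delta_n(c)|>0$ if and only if $|S\cap[1,N]|=O(N^{2/\alpha-2})$.
\item Every admissible $c\in C^\alpha$ satisfies
\[
|\Delta_n(c)|=O(n^{1-\alpha}),\qquad \frac1N\sum_{n\le N}|\Delta_n(c)|=O(N^{1-3\alpha/2}),
\]
and neither $O$ can be replaced by $o$.
\item For every $\theta>0$ there is an admissible $c\in C^{2/3}$ with $e^{n\Gamma_0}L_n=\theta\,\cD(c)$ for all large $n$. If $\alpha>2/3$, $c\in C^\alpha$ is admissible, and $e^{n\Gamma_0}L_n$ has a limit, then the limit is $\cD(c)$.
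\end{enumerate}
\end{corollary}

The exponent $2/3$ has a simple explanation. The grids with $N\le n<2N$ together contain on the order of $N^3$ distinct points, whose typical spacing is $N^{-3/2}$. An $\alpha$-H\"older function can be adjusted independently by about $N^{-3\alpha/2}$ at most of these points. This changes $\log L_n$ by about $N^{1-3\alpha/2}$.

M\"obius inversion of Riemann sums is classical in one variable; see \cite{Lyness} and the survey \cite{RW}. In two variables we combine it with a large sieve inequality that has no logarithmic loss, and with an overlap count of the kind used by Gallagher \cite{Gallagher} in simultaneous Diophantine approximation. Our reduction to Riemann sums follows the scheme of \cite{Tripathi}.

\section{Proofs of Theorems \ref{thm:thresholds} and \ref{thm:main}}

We deduce the results from three propositions, whose proofs occupy Section \ref{sec:remaining}. Throughout, $0<\alpha<1$, and constants may depend on $\alpha$.

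For a continuous function $F$ on $[0,1]^2$, let
\[
E_n(F):=\frac1{n^2}\sum_{i,j=1}^nF(i/n,j/n)-\int F,
\qquad E(F):=(E_n(F))_{n\ge1}.
\]
Call a function or a set \emph{invariant} if it is preserved by $(x,y)\mapsto(y,x)$ and by $(x,y)\mapsto(1-x,1-y)$. To an admissible cost we attach the function
\[
F_c(x,y):=\rho(x,y)+a(x)+a(y).
\]
Uniqueness of $a$ gives $a(1-x)=a(x)$, so $\rho$ and $F_c$ are invariant. The marginal condition reads $e^{a(x)}=\int e^{-c(x,y)-a(y)}\,dy$, and hence
\begin{equation}\label{eq:areg}
|a(x)-a(x')|\le\sup_y|c(x,y)-c(x',y)|.
\end{equation}
Thus $c\in C^\omega$ implies $\rho,F_c\in C^\omega$.

\begin{proposition}[Linearization]\label{prop:lin}
As $n\to\infty$, uniformly over admissible $c$ in any bounded subset of $C^\alpha$,
\[
\Delta_n(c)=nE_n(F_c)+O(n^{1-2\alpha}).
\]
On such a set, $\log\cD(c)$ depends continuously on $\rho$ in the supremum norm.
\end{proposition}

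For $S\subset\N$ put $w(S):=\sum_{n\in S}n^2$. Let $X_\alpha$ be the space of real sequences for which
\[
\norm y_\alpha:=\sup_{S}\ w(S)^{\alpha/2-1}\sum_{n\in S}n^2|y_n|
\]
is finite, where $S$ ranges over nonempty finite sets. This is a weighted weak $\ell^{2/\alpha}$ space. Indeed, with $[y]:=\sup_{t>0}t\,w(\{n:|y_n|>t\})^{\alpha/2}$ we have
\begin{equation}\label{eq:weak}
[y]\le\norm y_\alpha\le2[y].
\end{equation}
For the first inequality, take $S\subset\{n:|y_n|>t\}$. For the second, use
\[
\sum_{n\in S}n^2|y_n|\le\int_0^\infty\min\{w(S),([y]/t)^{2/\alpha}\}\,dt=\frac{[y]\,w(S)^{1-\alpha/2}}{1-\alpha/2}.
\]
So condition (b) of Theorem \ref{thm:main} says that $(e_n/n)\in X_\alpha$. The definition and \eqref{eq:weak} also give
\begin{equation}\label{eq:Xfacts}
|y_n|\le\norm y_\alpha n^{-\alpha},\qquad
\sum_{N\le n<2N}n|y_n|\le4\norm y_\alpha N^{2-3\alpha/2},\qquad
(n^{-3\alpha/2})_{n\ge1}\in X_\alpha .
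\end{equation}

\begin{proposition}[Upper bound for Riemann sums]\label{prop:upper}
Every invariant $F\in C^\alpha$ satisfies $\norm{E(F)}_\alpha\le C\norm F_{C^\alpha}$.
\end{proposition}

Let $U$ be a nonempty invariant open set with $\overline U\subset(0,1)^2$. Let $\cF$ be the space of continuous invariant functions that vanish outside $U$ and have integral zero on every horizontal and every vertical line.

\begin{proposition}[Prescribing Riemann sums]\label{prop:onto}
There are $q_0$ and $C_*$, depending only on $U$ and $\alpha$, with the following properties.
\begin{enumerate}[(1)]
\item If $y\in X_\alpha$ and $y_n=0$ for $n<q_0$, then some $f\in\cF$ satisfies
\[
E(f)=y,\qquad \norm f_{C^\alpha}\le C_*\norm y_\alpha,\qquad \norm f_\infty\le C_*\norm y_\infty.
\]
\item If $S$ is a nonempty finite set of integers $\ge q_0$, then some smooth $g\in\cF$ satisfies
\[
E_n(g)\ge1\ \text{ for } n\in S,\qquad \norm g_\infty\le C_*,\qquad \norm{\nabla g}_\infty\le C_*\sqrt{w(S)}.
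\]
\end{enumerate}
\end{proposition}

We turn elements of $\cF$ into costs as follows. Let $c_0\not\equiv0$ be admissible, with density $\rho_0$ and potential $a$. Choose $U$ so that $c_0>0$ on $\overline U$. If $\delta>0$ is small enough, then for all $f\in\cF$ with $\norm f_\infty\le\delta$ we have $|f|\le\rho_0/2$, and
\[
c_f:=c_0-\log(1+f/\rho_0)
\]
is admissible. The function $e^{-c_f(x,y)-a(x)-a(y)}=\rho_0+f$ has uniform marginals. Therefore $c_f$ has potential $a$ and density $\rho_0+f$, and
\begin{equation}\label{eq:perturb}
F_{c_f}=F_{c_0}+f.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an admissible $c\in C^\alpha$, Proposition \ref{prop:lin} gives $\Delta_n(c)/n=E_n(F_c)+O(n^{-2\alpha})$. Both terms define sequences in $X_\alpha$, by Proposition \ref{prop:upper} and \eqref{eq:Xfacts}. Since $X_\alpha$ contains all finitely supported sequences, (a) implies (b).

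Assume (b). Fix a nonzero admissible $c_0\in C^\alpha$, and choose $U$ and an arbitrarily small $\delta$ as above. The sequence $y_n:=e_n/n-E_n(F_{c_0})$ lies in $X_\alpha$. The set
\[
\cK:=\{f\in\cF:\ \norm f_\infty\le\delta,\ \norm f_{C^\alpha}\le C_*(\norm y_\alpha+1)\}
\]
is nonempty, convex, and compact in the supremum norm. For $f\in\cK$ put
\[
z_n(f):=\Delta_n(c_f)/n-E_n(F_{c_f}).
\]
The costs $c_f$ form a bounded subset of $C^\alpha$ and share the same $\Gamma_0$. By Proposition \ref{prop:lin}, each $z_n$ is continuous on $\cK$, and $z_n(f)=O(n^{-2\alpha})$ uniformly on $\cK$.

For a large $n_0\ge q_0$, let $y^f_n:=y_n-z_n(f)$ if $n\ge n_0$, and $y^f_n:=0$ otherwise. By \eqref{eq:Xfacts}, uniformly in $f\in\cK$,
\[
\norm{y^f}_\alpha\le\norm y_\alpha+O(n_0^{-\alpha/2}),\qquad \norm{y^f}_\infty=O(n_0^{-\alpha}).
\]
By Proposition \ref{prop:onto}(1), we can therefore fix $n_0$ so that
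\[
\Theta(f):=\{g\in\cK:\ E(g)=y^f\}
\]
is nonempty for every $f\in\cK$. These sets are convex. The graph of $\Theta$ is closed, because all $E_n$ and $z_n$ are continuous.

The Kakutani--Fan--Glicksberg theorem \cite{Glicksberg} states that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex. So there is $f\in\Theta(f)$. For $n\ge n_0$, \eqref{eq:perturb} gives
\[
\Delta_n(c_f)/n=E_n(F_{c_0})+E_n(f)+z_n(f)=e_n/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Suppose that $|\Delta_n(c)|>\varepsilon$ for all large $n\in S$. Condition (b) with $t=\varepsilon/(2N)$ gives $|S\cap[N,2N)|=O(N^{2/\alpha-2})$, and we sum over dyadic blocks. Conversely, if $S$ satisfies the counting bound, then $w(S\cap[1,1/t))=O(t^{-2/\alpha})$. Hence the indicator sequence of $S$ satisfies (b).

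(2) The bounds follow from \eqref{eq:Xfacts}, again summing over dyadic blocks. For sharpness, (b) holds for the sequence equal to $n^{1-\alpha}$ at powers of $2$ and to zero elsewhere. It also holds for $e_n=n^{1-3\alpha/2}$.

(3) The constant sequence $\log\theta$ satisfies (b) when $\alpha=2/3$. The last assertion follows from the average bound in (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thresholds}]
We first check that
\begin{equation}\label{eq:lip}
nE_n(F)\to0\qquad\text{for every invariant Lipschitz function }F.
\end{equation}
Let $p^{(n)}$ be the upper right corner of the grid cell containing $p$. By Rademacher's theorem and bounded convergence,
\[
nE_n(F)=\int n\bigl(F(p^{(n)})-F(p)\bigr)\,dp=\int\nabla F(p)\cdot n(p^{(n)}-p)\,dp+o(1).
\]
The functions $n(p^{(n)}-p)$ converge weakly in $L^2$ to $(\frac12,\frac12)$, and $\int\nabla F=0$ by central symmetry. This proves \eqref{eq:lip}. Also, by Proposition \ref{prop:lin},
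\begin{equation}\label{eq:lin23}
\Delta_n(c)=nE_n(F_c)+o(1)\qquad\text{for every admissible }c\in C^{2/3}.
\end{equation}

\emph{Sufficiency.} For (i), combine \eqref{eq:lip} and \eqref{eq:lin23}. For (ii), let $c\in C^\omega$ with $\omega(t)=o(t^{2/3})$. Extend $F_c$ to the plane by coordinatewise projection onto $[0,1]^2$, and convolve with a radial mollifier of radius $r$. The result $F^r$ is smooth and invariant. The increments of $F_c-F^r$ over distance $t$ are at most $C\min\{\omega(t),\omega(r)\}$, so $F^r\to F_c$ in $C^{2/3}$ as $r\to0$. Proposition \ref{prop:upper}, together with \eqref{eq:Xfacts}, \eqref{eq:lip} and \eqref{eq:lin23}, gives
\[
\limsup_{N\to\infty}\frac1N\sum_{N\le n<2N}|\Delta_n(c)|\le C\norm{F_c-F^r}_{C^{2/3}}.
\]
Letting $r\to0$, we see that the Ces\`aro means of $|\Delta_n(c)|$ tend to zero. By the Koopman--von Neumann lemma, $\Delta_n(c)\to0$ along a set of density one.

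\emph{Necessity.} Suppose that the condition on $\omega$ fails. Take $c_0=(x-y)^2$, with $U$ and $\delta$ as above. In case (i) let $S_N=\{N\}$ and $\gamma=1$. In case (ii) let $S_N=[N,2N)\cap\N$ and $\gamma=3/2$. In both cases $w(S_N)\le4N^{2\gamma}$.

For large $N$, let $f_N$ be $1/N$ times the function given by Proposition \ref{prop:onto}(2) for $S_N$. Then $nE_n(f_N)\ge1$ on $S_N$ and $\norm{f_N}_\infty\le C/N$. The increments of $f_N$ over distance $t$ are at most $Cm_N(t)$, where
\[
m_N(t):=N^{-1}\min\{1,N^\gamma t\}\le\frac{\omega(t)}{N\omega(N^{-\gamma})}.
\]
The inequality holds because $\omega$ is concave and nondecreasing.

Put $f=\sum_kf_{N_k}$. If $N_1$ is large and $(N_k)$ increases fast enough, then $\norm f_\infty\le\delta$ and $nE_n(f)\ge1/2$ on every $S_{N_k}$. Indeed, the contribution of the earlier terms is made small by \eqref{eq:lip}, and that of the later terms is $O(N_k\sum_{l>k}N_l^{-1})$. It remains to arrange that $f\in C^\omega\cap C^{2/3}$.

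In case (i), concavity gives $N\omega(1/N)\to\infty$. Also $m_N(t)\le N^{-1/3}t^{2/3}$. So we may require $m_{N_k}(t)\le2^{-k}\min\{\omega(t),t^{2/3}\}$ for all $t$.

In case (ii), monotonicity of $\omega$ gives $b>0$ such that $N\omega(N^{-3/2})\ge b$ for infinitely many $N$. Choose the $N_k$ among these, with $N_{k+1}\ge4N_k$. Here $m_N(t)=\min\{N^{-1},N^{1/2}t\}$, so summing two geometric series gives
\[
\sum_km_{N_k}(t)\le4\max_km_{N_k}(t)\le4\min\{\omega(t)/b,\ t^{2/3}\}.
\]

Lipschitz functions belong to $C^\omega$, so in both cases $c_f$ is an admissible cost in $C^\omega\cap C^{2/3}$. By \eqref{eq:perturb}, \eqref{eq:lip} and \eqref{eq:lin23}, we have $\Delta_n(c_f)\ge\frac12-o(1)$ on $\bigcup_kS_{N_k}$. This set is infinite, and in case (ii) it has upper density at least $1/2$.
\end{proof}

\begin{remark}
The theorem of \cite{Tripathi} is stated for $D_n:=\per\bigl(\rho(i/n,j/n)\bigr)_{i,j\le n}/n!$. From the definitions,
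\begin{equation}\label{eq:DL}
\log(e^{n\Gamma_0}L_n)=\log D_n+nE_n(F_c-\rho).
\end{equation}
Hence Proposition \ref{prop:lin} holds for $\log(D_n/\cD(c))$ with $\rho$ in place of $F_c$. With this substitution, the proofs above give both theorems and the corollary for $D_n$ in place of $e^{n\Gamma_0}L_n$.
\end{remark}

\section{Remaining proofs}\label{sec:remaining}

\subsection{Towards the proof of Proposition \ref{prop:upper}}
We work on the torus $\TT^2=\R^2/\Z^2$. Let $P_q$ be the set of points of order exactly $q$. The $n\times n$ grid is the disjoint union of the $P_q$ with $q\mid n$, and $|P_q|=q^2\prod_{\ell\mid q}(1-\ell^{-2})$, the product being over primes. In particular $q^2/\zeta(2)\le|P_q|\le q^2$. For $f\in C(\TT^2)$ define
\[
E_q^*(f):=\frac1{q^2}\sum_{p\in P_q}\Bigl(f(p)-\int f\Bigr).
\]
By M\"obius inversion,
\begin{equation}\label{eq:mobius}
E_n=\sum_{d\mid n}\frac1{d^2}E^*_{n/d},\qquad E^*_n=\sum_{d\mid n}\frac{\mu(d)}{d^2}E_{n/d}.
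\end{equation}
The map $y\mapsto(y_{n/d}\one_{d\mid n})_n$ has norm at most $d^\alpha$ on $X_\alpha$ and norm $1$ on $\ell^\infty$. So the two mutually inverse transformations in \eqref{eq:mobius} have norm at most $\zeta(2-\alpha)$ on both spaces.

\begin{lemma}[Large sieve inequality]\label{lem:sieve}
Let $(b_q)$ be a finitely supported real sequence, and put $W(k):=\sum_qb_q\sum_{p\in P_q}e^{2\pi ik\cdot p}$ for $k\in\Z^2$. For every $K>0$,
\[
\sum_{0<|k|\le K}|W(k)|^2\le8\zeta(2)K^2\sum_qq^2b_q^2.
\]
\end{lemma}

\begin{proof}
Let $k\ne0$ and $g=\gcd(k_1,k_2)$. The sum over $P_q$ equals $\sum_{m\mid\gcd(q,g)}\mu(q/m)m^2$, so $W(k)$ depends only on $g$. Denote it by $W_g$.

The function $W$ is periodic on $\Z^2$, and by orthogonality its mean square is $\sum_q|P_q|b_q^2$. The vectors with greatest common divisor $g$ have density $1/(\zeta(2)g^2)$ in $\Z^2$. Keeping only finitely many values of $g$ in the mean square, and then passing to the limit, gives
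\[
\sum_{g\ge1}\frac{|W_g|^2}{\zeta(2)g^2}\le\sum_qq^2b_q^2.
\]
Finally, the number of nonzero $k\in g\Z^2$ with $|k|\le K$ is $(2\lfloor K/g\rfloor+1)^2-1\le8K^2/g^2$.
\end{proof}

Write $\norm y_w:=(\sum_nn^2y_n^2)^{1/2}$.

\begin{lemma}\label{lem:L2}
For smooth $f:\TT^2\to\R$ and every $r>0$,
\[
\norm{E^*(f)}_w\le C\bigl(r^{-1}\norm f_{L^2}+r\norm{\nabla^2f}_{L^2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $g$ be a real trigonometric polynomial with frequencies $|k|\le K$. Then
\[
\sum_qb_qq^2E^*_q(g)=\sum_{0<|k|\le K}\hat g(k)W(k).
\]
By Cauchy--Schwarz, Lemma \ref{lem:sieve} and duality, $\norm{E^*(g)}_w\le CK\norm g_{L^2}$. Apply this to the parts of the Fourier series of $f$ with $2^{j-1}<|k|\le2^j$. We obtain
\[
\norm{E^*(f)}_w\le C\sum_{j\ge0}2^j\min\bigl\{\norm f_{L^2},\ 4^{-j}\norm{\nabla^2f}_{L^2}\bigr\}.
\]
Now split the sum at $2^j=1/r$.
\end{proof}

The next lemma is the usual summation step of real interpolation.

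\begin{lemma}\label{lem:sum}
Let $A,B>0$. Suppose that the sequences $z^{(j)}$, $j\ge0$, satisfy $\norm{z^{(j)}}_\infty\le A2^{-j\alpha}$ and $\norm{z^{(j)}}_w\le B2^{j(1-\alpha)}$. Then $\lVert\sum_jz^{(j)}\rVert_\alpha\le CA^{1-\alpha}B^\alpha$.
\end{lemma}

\begin{proof}
For a nonempty finite set $S$ with $w(S)=V$, Cauchy--Schwarz gives
\[
\sum_{n\in S}n^2|z_n^{(j)}|\le\min\bigl\{AV2^{-j\alpha},\ B\sqrt V\,2^{j(1-\alpha)}\bigr\}.
\]
Sum over $j$, splitting at $2^j=A\sqrt V/B$. The total is at most $CA^{1-\alpha}B^\alpha V^{1-\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
First let $f\in C^\alpha(\TT^2)$ have norm one. Let $f_0$ be its mollification at scale $1$, and for $j\ge1$ let $f_j$ be the difference of its mollifications at scales $2^{-j}$ and $2^{1-j}$. Then $f=\sum_jf_j$ uniformly, and
\[
\norm{f_j}_\infty\le C2^{-j\alpha},\qquad\norm{\nabla^2f_j}_\infty\le C2^{j(2-\alpha)}.
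\]
We have $\norm{E^*(f_j)}_\infty\le2\norm{f_j}_\infty$, and Lemma \ref{lem:L2} with $r=2^{-j}$ gives $\norm{E^*(f_j)}_w\le C2^{j(1-\alpha)}$. By Lemma \ref{lem:sum} and \eqref{eq:mobius}, $\norm{E(f)}_\alpha\le C$.

Now let $F\in C^\alpha([0,1]^2)$ be invariant. Define $f(x,y):=F(2|x|,2|y|)$ on $[-\frac12,\frac12]^2$ and extend it periodically. Then $\norm f_{C^\alpha}\le2\norm F_{C^\alpha}$. Let $\mathsf R$ and $\mathsf L$ be the right and left endpoint rules on $[0,1]$ with mesh $1/n$. The quantity $E_{2n}(f)$ is the error, for $F$, of the trapezoidal rule
\[
\tfrac14(\mathsf R+\mathsf L)^{\otimes2}=\tfrac12(\mathsf R^{\otimes2}+\mathsf L^{\otimes2})-\tfrac14(\mathsf R-\mathsf L)^{\otimes2}.
\]
Central symmetry gives $\mathsf R^{\otimes2}F=\mathsf L^{\otimes2}F$, and the last term involves only the four corners. Hence $|E_n(F)-E_{2n}(f)|\le\norm F_\infty n^{-2}$. Since $\norm{(y_{2n})_n}_\alpha\le\norm y_\alpha$ and $(n^{-2})\in X_\alpha$, the proposition follows.
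\end{proof}

\subsection{Towards the proof of Proposition \ref{prop:onto}}
We regard elements of $\cF$ as functions on $\TT^2$. To control $E^*_q$ we place bumps at points of $P_q$. Their effect on the other coordinates is bounded by the following overlap count (compare \cite{Gallagher}).

\begin{lemma}\label{lem:pairs}
For $m,n\ge1$ and $r>0$, at most $8m^2n^2r^2$ pairs $(p,p')\in P_m\times P_n$ satisfy $0<|p-p'|\le r$.
\end{lemma}

\begin{proof}
Let $g=\gcd(m,n)$ and $l=mn/g$. Subtraction is a homomorphism from the product of the $m\times m$ and $n\times n$ grids to the $l\times l$ grid. Its kernel has $g^2$ elements. The $l\times l$ grid has at most $8l^2r^2$ nonzero points within distance $r$ of zero.
\end{proof}

\begin{lemma}[One scale]\label{lem:one}
There are $q_0$, $\eta_0>0$ and $C$, depending only on $U$, with the following property. Let $0<\eta\le\eta_0$ and $0<r\le1$. Let $y$ be supported on a set $S$ of integers $\ge q_0$ with $w(S)\le4r^{-2}$, and put $h=\norm y_\infty$. Then there is a smooth $f\in\cF$ such that $E_q^*(f)=0$ for $q<q_0$, and
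\begin{gather}
\norm f_\infty\le Ch,\qquad \norm{\nabla f}_\infty\le\frac{Ch}{\eta r},\label{eq:one1}\\
\norm{E^*(f)-y}_\infty\le C\eta^2h,\qquad \norm{E^*(f)-y}_w\le\frac{Ch}r.\label{eq:one2}
\end{gather}
\end{lemma}

\begin{proof}
Fix a compact invariant set $Q\subset U$ with nonempty interior, and a smooth nonzero $\chi$ with $0\le\chi\le\one_Q$. By Lemma \ref{lem:L2}, $E_q^*(\chi)\to0$. Since $|P_q|\ge q^2/\zeta(2)$, there are $\beta>0$ and $q_0$ such that $|P_q\cap Q|\ge2\beta q^2$ for all $q\ge q_0$.

Let $S'=S\cup\{1,\dots,q_0-1\}$, so that $w(S')\le(4+q_0^3)r^{-2}$. For $q\in S$, let $I_q$ consist of the points of $P_q\cap Q$ at distance more than $2\eta r$ from every other point of $\bigcup_{m\in S'}P_m$. By Lemma \ref{lem:pairs}, the number of discarded points is at most
\[
8q^2(2\eta r)^2w(S')\le32(4+q_0^3)\eta^2q^2.
\]
Choose $\eta_0<\operatorname{dist}(Q,U^c)$ so small that this is at most $\beta q^2$. Then $|I_q|\ge\beta q^2$. Each $I_q$ is invariant, because both symmetries are isometric group automorphisms of $\TT^2$.

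Fix a smooth even function $\psi$ supported in $(-1,1)$, with $\psi(0)=1$ and $\int\psi=0$. Put $\Psi=\psi\otimes\psi$ and
\[
f:=\sum_{q\in S}\frac{q^2y_q}{|I_q|}\sum_{p\in I_q}\Psi\Bigl(\frac{\,\cdot-p}{\eta r}\Bigr).
\]
Then $f\in\cF$. The bumps have disjoint supports, and their coefficients are at most $h/\beta$ in absolute value. This gives \eqref{eq:one1}.

The supports have total area at most $4\eta^2r^2w(S)\le16\eta^2$. Hence $\norm f_{L^2}\le C\eta h$ and $\norm{\nabla^2f}_{L^2}\le C\eta h(\eta r)^{-2}$. Lemma \ref{lem:L2}, with $\eta r$ in place of $r$, gives $\norm{E^*(f)}_w\le Ch/r$ with $C$ independent of $\eta$. As $\norm y_w\le2h/r$, the second bound in \eqref{eq:one2} follows.

Since $\int f=0$, we have $n^2E_n^*(f)=\sum_{p'\in P_n}f(p')$. Insert the definition of $f$. The terms with $p'=p$ add up to exactly $n^2y_n$. By Lemma \ref{lem:pairs}, the number of other nonzero terms is at most
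\[
\sum_{q\in S}8n^2q^2(\eta r)^2\le32\eta^2n^2,
\]
and each is at most $Ch$ in absolute value. This proves the first bound in \eqref{eq:one2}. For $n<q_0$, the definition of $I_q$ ensures that $f$ vanishes on $P_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onto}]
(1) The transformations in \eqref{eq:mobius} are bounded on $X_\alpha$ and on $\ell^\infty$, and they preserve vanishing below $q_0$. So it suffices to prove the statement with $E^*$ in place of $E$.

Normalize $\norm y_\alpha=1$, so that $\norm y_\infty\le1$. For $j\ge0$ put
\[
S_j:=\{n:\ 2^{-(j+1)\alpha}<|y_n|\le2^{-j\alpha}\},\qquad h_j:=\norm{y\one_{S_j}}_\infty.
\]
By \eqref{eq:weak}, $w(S_j)\le4^{j+1}$. Also $h_j\le2^{-j\alpha}$ and $\sum_jh_j\le C\norm y_\infty$. Apply Lemma \ref{lem:one} to $y\one_{S_j}$ with $r=2^{-j}$, call the result $f_j$, and put $f=\sum_jf_j\in\cF$.

By \eqref{eq:one1}, $\norm f_\infty\le C\norm y_\infty$, and the increments of $f$ over distance $t$ are at most
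\[
C\sum_{j\ge0}2^{-j\alpha}\min\{1,2^jt/\eta\}\le C(t/\eta)^\alpha.
\]
By \eqref{eq:one2}, Lemma \ref{lem:sum} applies to $z^{(j)}=E^*(f_j)-y\one_{S_j}$ with $A=C\eta^2$ and $B=C$. Therefore
\[
\norm{E^*(f)-y}_\alpha\le C\eta^{2(1-\alpha)},\qquad\norm{E^*(f)-y}_\infty\le C\eta^2\norm y_\infty,
\]
with $C$ independent of $\eta$. Fix $\eta$ so that both $C\eta^{2(1-\alpha)}$ and $C\eta^2$ are at most $1/2$.

By homogeneity, for every $y\in X_\alpha$ vanishing below $q_0$ we have found $f\in\cF$ with $\norm f_{C^\alpha}\le C\norm y_\alpha$ and $\norm f_\infty\le C\norm y_\infty$. The residual $y-E^*(f)$ again vanishes below $q_0$, and each of its two norms is at most half that of $y$. Repeat the construction on successive residuals. The resulting functions form a convergent series in $C^\alpha$, and its sum has the required properties.

(2) Apply Lemma \ref{lem:one} to $y=2\cdot\one_S$ with $r=w(S)^{-1/2}$, and call the result $g$. By \eqref{eq:mobius} and \eqref{eq:one2}, $E_n(g)\ge2-2C\zeta(2)\eta^2$ for $n\in S$. A sufficiently small fixed $\eta$ gives the claim.
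\end{proof}

\subsection{Proof of Proposition \ref{prop:lin}}
Let $J$ be the $n\times n$ matrix with all entries $1/n$. We use the following uniform version of the main result of \cite{McCullagh}. A proof is included in Section \ref{sec:mcc}.

\begin{proposition}[McCullagh]\label{prop:mcc}
Fix $b>0$ and $0<\lambda<1$. Let $A=J+B$ be a symmetric doubly stochastic matrix of order $n$, with $|B_{ij}|\le b/n$ and operator norm $\norm B\le\lambda$. Then
\[
\frac{\per(nA)}{n!}=\det(I-B^2)^{-1/2}\bigl(1+O(n^{-1})\bigr),
\]
where the implied constant depends only on $b$ and $\lambda$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
The function $\log\rho$ vanishes somewhere, since $\int\rho=1$. By \eqref{eq:areg} it is therefore bounded in $C^\alpha$. So $\rho$ is bounded in $C^\alpha$ and $\rho\ge\kappa>0$, uniformly over the costs considered.

Let $R_{ij}=\rho(i/n,j/n)/n$ and $v=R\one-\one$. Then $\varepsilon:=\norm v_\infty=O(n^{-\alpha})$. By Sinkhorn's theorem \cite{Sinkhorn}, there is a positive vector $u$ such that $A=(u_iR_{ij}u_j)$ is doubly stochastic. Let $u_+$, $u_-$ and $\bar u$ be the maximum, minimum and mean of its entries. Since $R_{ij}\ge\kappa/n$,
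\[
(1-\varepsilon)u_-+\kappa(\bar u-u_-)\le(Ru)_i\le(1+\varepsilon)u_+-\kappa(u_+-\bar u).
\]
Using $u_i(Ru)_i=1$ at a maximizing and at a minimizing index, we get
\[
(1-\varepsilon)u_+u_-+\kappa u_+(\bar u-u_-)\le1\le(1+\varepsilon)u_+u_--\kappa u_-(u_+-\bar u).
\]
Thus $u_+u_-=1+O(\varepsilon)$. Comparing the outer expressions gives $\kappa\bar u(u_+-u_-)\le2\varepsilon u_+u_-$, and so $1-u_-/u_+\le2\varepsilon/\kappa$. Consequently $h:=u-\one$ satisfies $\norm h_\infty=O(n^{-\alpha})$.

Now expand the identity $n=u^\top Ru$:
\[
n=n+nE_n(\rho)+2\sum_ih_i+2h^\top v+h^\top Rh.
\]
The last two terms are $O(n^{1-2\alpha})$, and so is $\sum_i(\log u_i-h_i)$. Since $\per(nA)/n!=D_n\prod_iu_i^2$, it follows that
\begin{equation}\label{eq:DA}
\log D_n=\log\frac{\per(nA)}{n!}+nE_n(\rho)+O(n^{1-2\alpha}).
\end{equation}

We next compare determinants. Let $K,K'$ be self-adjoint operators with operator norms at most $\lambda<1$ and Hilbert--Schmidt norms at most $b$. Telescoping gives
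\[
|\tr K^{2m}-\tr (K')^{2m}|\le2mb\lambda^{2m-2}\norm{K-K'}_{\HS}.
\]
As $-\log\detF(I-K^2)=\sum_{m\ge1}\tr K^{2m}/m$, we obtain
\begin{equation}\label{eq:detlip}
\bigl|\log\detF(I-K^2)-\log\detF(I-(K')^2)\bigr|\le\frac{2b}{1-\lambda^2}\norm{K-K'}_{\HS}.
\end{equation}
Let $K$ have kernel $\rho-1$. It annihilates constants and equals $T$ on $H$, so $\cD(c)=\detF(I-K^2)^{-1/2}$. The continuity assertion now follows from \eqref{eq:gap} and \eqref{eq:detlip}.

Finally, let $K'$ have the step kernel equal to $nA_{ij}-1$ on the $(i,j)$th grid cell. It has the same nonzero eigenvalues as $B=A-J$, and $\norm{K-K'}_{\HS}=O(n^{-\alpha})$. For large $n$ we have $\kappa/2\le nA_{ij}\le C$, so $\norm B\le1-\kappa/2$ as in \eqref{eq:gap}. Proposition \ref{prop:mcc} and \eqref{eq:detlip} give
\[
\log\frac{\per(nA)}{n!}=\log\cD(c)+O(n^{-\alpha}).
\]
Combine this with \eqref{eq:DA} and \eqref{eq:DL}, and note that $n^{-\alpha}\le n^{1-2\alpha}$.
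\end{proof}

\subsection{Proof of Proposition \ref{prop:mcc}}\label{sec:mcc}
The derivation in \cite{McCullagh} uses a formal expansion, and the uniform statement of Divoux and Wang \cite[Proposition 3.1]{DW} has error $o(1)$. Since we need a uniform rate, we give a proof, without any claim of novelty. The treatment of small degrees follows \cite{DW}. For large degrees we use a bound on elementary symmetric polynomials of the type in \cite{HNW}.

\begin{proof}
Let $t_k$ be the sum of the permanents of all $k\times k$ submatrices of $B$, with $t_0=1$. Put $\gamma_k=n^k(n-k)!/n!$. Expanding the permanent gives
\[
\frac{\per(nA)}{n!}=\sum_{k=0}^n\gamma_kt_k.
\]
Fix $\tau\in(1,1/\lambda)$.

\emph{Large degrees.} Let $Z$ be a standard complex Gaussian vector, and put $X=|B|^{1/2}Z$ and $Y=\operatorname{sgn}(B)\overline X$. Wick's formula gives $t_k=\mathbb E[s_k(X)s_k(Y)]$, where $s_k$ is the $k$th elementary symmetric polynomial. The vectors $X$ and $Y$ have the same Euclidean norm. Both have coordinate sum zero, since $B\one=0$. By the arithmetic--geometric mean inequality,
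\[
\prod_i|1+zX_i|^2\le\bigl(1+|z|^2\norm X_2^2/n\bigr)^n\qquad(z\in\mathbb C).
\]
Cauchy's estimate then gives
\[
|s_k(X)|^2\le\frac{n^n}{k^k(n-k)^{n-k}}\,\frac{\norm X_2^{2k}}{n^k}\le(n+1)\binom nk\frac{\norm X_2^{2k}}{n^k},
\]
and the same bound holds for $Y$. As $\tr|B|\le\sqrt n\norm B_{\HS}\le b\sqrt n$, we conclude that
\begin{equation}\label{eq:large}
\gamma_k|t_k|\le(n+1)\frac{\mathbb E\norm X_2^{2k}}{k!}\le\frac{n+1}{\tau^k}\,\mathbb Ee^{\tau\norm X_2^2}=\frac{(n+1)\tau^{-k}}{\det(I-\tau|B|)}\le\tau^{-k}e^{C\sqrt n}.
\end{equation}

\emph{Small degrees.} Let $\Omega$ be a symmetric $2n\times2n$ matrix with entries in $z\R[[z]]$. For a formal power series $P$ in $\xi=(\xi_1,\dots,\xi_{2n})$, let $\langle P\rangle_\Omega\in\R[[z]]$ be its formal Gaussian expectation, defined by Wick's rule with covariance $\Omega$. Then
\[
\langle e^{-\xi^\top\xi/2}P\rangle_\Omega=\det(I+\Omega)^{-1/2}\langle P\rangle_{\Omega'},\qquad\Omega':=\Omega(I+\Omega)^{-1}.
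\]
Indeed, for polynomial $P$ and a small positive definite numerical matrix $\Omega$ this is a Gaussian integral, so it holds as an identity of power series.

Take $\Omega=z\left(\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right)$, so that $\sum_kt_kz^k=\langle\prod_i(1+\xi_i)\rangle_\Omega$. Write $1+x=e^{x-x^2/2}\varphi(x)$, where $\varphi$ is entire and $\varphi(x)=1+O(x^3)$. The factor $e^{\sum_i\xi_i}$ can be dropped because $\Omega\one=0$. Hence
\[
\sum_kt_kz^k=G(z)\sum_{m\ge0}\Phi_m(z),\qquad G(z)=\sum_kG_kz^k:=\det(I-z^2B^2)^{-1/2},
\]
where $\Phi_m$ is the contribution to $\langle\prod_i\varphi(\xi_i)\rangle_{\Omega'}$ of the monomials of degree $2m$. Note that $\Phi_0=1$, $\Phi_1=0$, and $z^m$ divides $\Phi_m$.

We use the submultiplicative norm $|\sum_ka_kz^k|_\tau:=\sum_k|a_k|\tau^k$. For $m\ge2$ we have $|(B^m)_{ij}|\le b^2\lambda^{m-2}/n$. Thus $|\Omega'_{ij}|_\tau\le C/n$. Also $|G|_\tau\le C$, since $\log G=\sum_{m\ge1}z^{2m}\tr B^{2m}/(2m)$.

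A monomial of degree $2m$ in $\prod_i\varphi(\xi_i)$ involves $\nu\le2m/3$ distinct variables and has at most $(2m)^m$ pairings. For a given set of $\nu$ variables, the absolute values of the coefficients sum to at most $C^\nu$. So for $2\le m\le n$,
\[
|\Phi_m|_\tau\le(2m)^m\Bigl(\frac Cn\Bigr)^m\sum_{\nu\le2m/3}\binom{2n}\nu C^\nu\le\Bigl(\frac{C_1m}n\Bigr)^{m/3}.
\]
For $m=2$ the middle expression is $O(1/n)$. Fix $\epsilon\in(0,1/2)$ with $C_1\epsilon\le1/2$ and $e^\epsilon<\tau$. For $3\le m\le\epsilon n$ the last expression is at most $2^{1-m/3}C_1m/n$. Therefore $\sum_{1\le m\le\epsilon n}|\Phi_m|_\tau=O(1/n)$, and so
\[
\sum_{k\le\epsilon n}|t_k-G_k|\,\tau^k=O(1/n).
\]

For $k\le\epsilon n$ we have $1\le\gamma_k\le e^{k^2/n}\le\tau^k$ and $\gamma_k-1\le k^2e^{\epsilon k}/n$. Together with $|G_k|\le C\tau^{-k}$, this gives $\sum_{k\le\epsilon n}\gamma_kt_k=G(1)+O(1/n)$. By \eqref{eq:large}, the terms with $k>\epsilon n$ have an exponentially small sum. Since $G(1)\ge1$, the proposition follows.
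\end{proof}

\begin{thebibliography}{99}

\bibitem{Csiszar} I.~Csisz\'ar, \emph{$I$-divergence geometry of probability distributions and minimization problems}, Ann. Probab. \textbf{3} (1975), 146--158.

\bibitem{DW} A.~Divoux and S.~Wang, \emph{The maximum number of Hamiltonian cycles in tournaments}, arXiv:2610.23755.

\bibitem{DLP} D.~Duan, H.~Lyu and W.~Powell, \emph{Poisson contingency tables, Gibbs permutations, and entropic optimal transport}, arXiv:2610.14616.

\bibitem{Gallagher} P.~X.~Gallagher, \emph{Metric simultaneous Diophantine approximation (II)}, Mathematika \textbf{12} (1965), 123--127.

\bibitem{Glicksberg} I.~L.~Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. \textbf{3} (1952), 170--174.

\bibitem{HNW} Y.~Han and J.~Niles-Weed, \emph{Approximate independence of permutation mixtures}, arXiv:2408.09341.

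\bibitem{Lyness} J.~N.~Lyness, \emph{The calculation of Fourier coefficients by the M\"obius inversion of the Poisson summation formula. I}, Math. Comp. \textbf{24} (1970), 101--135.

\bibitem{Mallows} C.~L.~Mallows, \emph{Non-null ranking models. I}, Biometrika \textbf{44} (1957), 114--130.

\bibitem{McCullagh} P.~McCullagh, \emph{An asymptotic approximation for the permanent of a doubly stochastic matrix}, J. Stat. Comput. Simul. \textbf{84} (2014), 404--414.

\bibitem{Mukherjee} S.~Mukherjee, \emph{Estimation in exponential families on permutations}, Ann. Statist. \textbf{44} (2016), 853--875.

\bibitem{OS} A.~Ottolini and S.~Starr, \emph{Pal's permanent conjecture: proof for block uniform matrices}, arXiv:2605.25274.

\bibitem{Pal} S.~Pal, \emph{Limiting partition function for the Mallows model: a conjecture and partial evidence}, Indian J. Pure Appl. Math. (2024); arXiv:2406.18855.

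\bibitem{RW} J.-J.~Ruch and M.~Weber, \emph{On Riemann sums}, Note Mat. \textbf{26} (2006), 1--50.

\bibitem{RT} L.~R\"uschendorf and W.~Thomsen, \emph{Note on the Schr\"odinger equation and $I$-projections}, Statist. Probab. Lett. \textbf{17} (1993), 369--375.

\bibitem{Sinkhorn} R.~Sinkhorn, \emph{A relationship between arbitrary positive matrices and doubly stochastic matrices}, Ann. Math. Statist. \textbf{35} (1964), 876--879.

\bibitem{Tripathi} R.~Tripathi, \emph{On the partition function of a class of Mallows model}, arXiv:2605.03647.

\end{thebibliography}

\end{document}
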